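# Staircases are extremal among random matrices associated to Young diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the block-shaped random matrices of Cunden, Ligabò and Monni solve an isoperimetric problem. Take standard real or complex Gaussian entries, and compare a dilated staircase with $r$ corners to any other Young diagram with as many boxes and at most $r$ corners. The staircase has a stochastically smaller operator norm, and it minimises the mean of every symmetric convex function of the squared singular values. This holds at every finite size. For any fixed centred entry law of unit variance we deduce the sharp bound $\|X_\lambda\|^2\ge((1+1/r)^{r+1/2}-o(1))\sqrt{2|\lambda|}$, in probability as the number of boxes $|\lambda|$ grows. With no restriction on the corners the best constant is $e$. Finally, the limiting law for dilations of a diagram is a rescaled product of independent Beta variables only when it is the law of a staircase.

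## 1. Introduction

Let $X_\lambda$ be a matrix with i.i.d. entries in the boxes of a Young diagram $\lambda$ and zeros elsewhere. Cunden, Ligabò and Monni [8] found the limiting spectral distribution of $X_\lambda X_\lambda^*$ for dilations of a staircase. Its moments are generalised Catalan numbers, and it is the law of a rescaled product of Beta variables. They asked how the spectrum depends on the shape. The limit theorem was extended to self-conjugate diagrams in [5] and to all diagrams in [6], where it is also decided when two diagrams have the same limit.

In this paper we compare diagrams that have *different* spectra. By the Faber–Krahn inequality, the disc has the lowest fundamental tone among drums of given area. Pólya and Szegő [14] asked the same of the regular polygon among polygons with a given number of sides. We prove both statements for $\lambda$-shaped matrices, with the triangle in place of the disc and the staircases of [8] in place of the regular polygons. The closest earlier comparison that we know of concerns rectangles: Basu and Ganguly ordered the norms of $p\times q$ complex Gaussian matrices with $p+q$ fixed [3, 16].

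The main result (Theorem 1) is an exact lower bound for Gaussian entries. It yields optimal asymptotic bounds for general entries (Theorem 2). We also show that the generalised Catalan numbers are the smallest possible moments for a given area and number of corners (Proposition 2), and that the Beta factorisation of [8] extends to no other limiting law of a diagram (Theorem 3).

## 2. Partitions and their diagonals

We identify a nonempty partition $\lambda$ with its diagram $\{(i,j):1\le j\le\lambda_i\}$, and write $|\lambda|$ for the number of boxes and $\lambda'$ for the conjugate. A *corner* is a removable box, so there are as many corners as distinct parts. The dilation $N\lambda$ has an $N\times N$ block for each box of $\lambda$. The staircase $(r,r-1,\dots,1)$ is denoted by $\delta_r$. Thus $N\delta_r$ has $r$ corners and $N^2r(r+1)/2$ boxes.

The *height* of $(i,j)$ is $i+j-1$. Let $d_\lambda(t)$ be the number of boxes of height $t$, and put
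$$T_\lambda(t)=\sum_{h>t}d_\lambda(h),\qquad t=0,1,2,\dots$$
We write $\mu\preceq\lambda$ if $T_\mu(t)\le T_\lambda(t)$ for all $t$. For instance, $2\delta_2=(4,4,2,2)$ has $d=(1,2,3,4,2)$, while $(4,4,4)$ has $d=(1,2,3,3,2,1)$. So $2\delta_2\preceq(4,4,4)$, although neither diagram contains the other.

Let $q=q(\lambda)$ be the largest integer with $\delta_q\subset\lambda$. Some cell $(i,j)$ of height $q+1$ is missing from $\lambda$, so $\lambda$ is covered by $i-1$ rows and $j-1$ columns. Every $\lambda$-shaped matrix therefore satisfies
$$\operatorname{rank}X_\lambda\le q\le\sqrt{2|\lambda|}.\tag{1}$$

## 3. $\lambda$-shaped random matrices

The entries in the boxes of $\lambda$ are always i.i.d., real or complex, with $\mathbb EX_{ij}=0$ and $\mathbb E|X_{ij}|^2=1$. *Gaussian* means standard real or standard complex Gaussian. We denote by $x(\lambda)=(x_1\ge x_2\ge\cdots)$ the eigenvalues of $X_\lambda X_\lambda^*$, padded with zeros. In particular $x_1(\lambda)=\|X_\lambda\|^2$. We recall the known limits.

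### 3.1. Staircases and triangles

By [8], the empirical distribution of the $rN$ numbers $x_i(N\delta_r)/N$ converges almost surely to a law $F_{\langle r\rangle}$. Its moments are $C_k^{\langle r\rangle}/r$ and its support is $[0,L(r)]$, where
$$C_k^{\langle r\rangle}=\frac r{k+1}\binom{(r+1)k}{k},\qquad L(r)=\frac{(r+1)^{r+1}}{r^r}.$$
It is the law of $L(r)$ times a product of $r+1$ independent Beta variables, one of them uniform.

For complex Gaussian entries, the $N$ numbers $x_i(\delta_N)/N$ have as their limit the Dykema–Haagerup law $F_{\rm DH}$, with support $[0,e]$ [7, 10].

### 3.2. Dilations of a general diagram

A *$\lambda$-plane tree* is a rooted plane tree whose vertices are labelled by rows at even depth and by columns at odd depth, so that each edge gives a box of $\lambda$. Let $C_k^\lambda$ count those with $k$ edges. Then $C_k^{\delta_r}=C_k^{\langle r\rangle}$.

By [6, Theorem 2.3], the empirical distribution of $x_i(N\lambda)/(Nq)$, $i\le Nq$, converges almost surely to a compactly supported law $F^\lambda$ with moments $C_k^\lambda/q^{k+1}$, $k\ge1$. We call
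$$L_\lambda=\lim_{k\to\infty}(C_k^\lambda)^{1/k}=q\max\operatorname{supp}F^\lambda$$
the *edge* of $\lambda$. In particular $L_{\delta_r}=L(r)$.

## 4. Extremality of block-shaped random matrices

A *convex statistic* is a real function $\Phi$ of finitely supported nonnegative sequences that is symmetric, convex, and continuous on each $[0,\infty)^m$. It is *increasing* if it is nondecreasing in each variable. Increasing examples are $x_1$, the sum of the $k$ largest terms, and $\sum_i x_i^p$ for $p\ge1$.

**Theorem 1.** *Let the entries be Gaussian. Let $\lambda$ have at most $r$ corners, with $|\lambda|\ge|N\delta_r|$.*

*(i) For every increasing convex statistic $\Phi$ and every $u\in\mathbb R$,*
$$\mathbb P\big(\Phi(x(\lambda))>u\big)\ge\mathbb P\big(\Phi(x(N\delta_r))>u\big).$$

*(ii) If $|\lambda|=|N\delta_r|$, then $\mathbb E\,\Phi(x(\lambda))\ge\mathbb E\,\Phi(x(N\delta_r))$ for every convex statistic $\Phi$.*

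*(iii) If $\lambda\ne N\delta_r$, the inequality in (i) is strict for $\Phi=x_1$ and every $u>0$.*

*When $N=1$, the hypothesis on the corners can be dropped.*

The theorem rests on a comparison principle for arbitrary diagrams.

**Proposition 1.** *Let the entries be Gaussian and let $\mu\preceq\lambda$. Then (i) and (ii) hold with $\mu$ in place of $N\delta_r$. The strict inequality in (iii) holds if $d_\mu\ne d_\lambda$.*

*Remark 1.* For Gaussian entries, $X_\lambda/\|X_\lambda\|_{\rm HS}$ is a uniformly random pure state in the span of the $e_i\otimes e_j$, $(i,j)\in\lambda$, and it is independent of $\|X_\lambda\|_{\rm HS}$. Apply (ii) to $\Phi(x)=\sum_ix_i\log(x_i/\sum_jx_j)$. It follows that $N\delta_r$ has the largest mean entanglement entropy among diagrams of its size with at most $r$ corners.

*Remark 2.* Part (i) can fail for other entries. Take random signs. For $\lambda=(3,3)$ we have $\mathbb P(x_1>4)=1/4$, the probability that the two rows agree up to sign. The bipartite graph of $\delta_3$ has a single cycle. With probability $1/2$, sign changes of rows and columns therefore make all six entries equal to $1$, and then $x_1(\delta_3)\ge14/3>4$.

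For general entries the bounds survive asymptotically. Put $s=\sqrt{2|\lambda|}$ and $s_r=\sqrt{r(r+1)}$. For $\varphi$ with $\varphi(0)=0$, let
$$\langle\varphi\rangle_\lambda=\frac1s\sum_i\varphi\Big(\frac{x_i(\lambda)}s\Big),\qquad I_r(\varphi)=\frac r{s_r}\int\varphi\Big(\frac x{s_r}\Big)dF_{\langle r\rangle}(x),\qquad I_\infty(\varphi)=\int\varphi\,dF_{\rm DH}.$$
The corresponding edges are
$$\kappa_r=\frac{L(r)}{s_r}=\Big(1+\frac1r\Big)^{r+1/2},\qquad\kappa_\infty=e.$$

| $r$ | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| $\kappa_r$ | 2.828 | 2.756 | 2.737 | 2.730 | 2.718 |

**Theorem 2.** *Fix a centred entry law of unit variance and $r\in\mathbb N\cup\{\infty\}$. Let $\lambda$ run through any sequence of diagrams with at most $r$ corners and $|\lambda|\to\infty$. Let $\varphi$ be continuous and convex on $[0,\infty)$ with $\varphi(0)=0$, and let $\varepsilon>0$. Then, with probability tending to $1$,*
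$$\langle\varphi\rangle_\lambda\ge I_r(\varphi)-\varepsilon,\qquad\|X_\lambda\|^2\ge(\kappa_r-\varepsilon)\sqrt{2|\lambda|}.\tag{2}$$
*For complex Gaussian entries, both constants are attained in the limit along $N\delta_r$ (along $\delta_N$ if $r=\infty$).*

The diagrams here need not be nested or balanced, and need not have a limit shape. For dilations we can also describe equality and near-equality. Let $\Lambda\subset[0,\infty)^2$ be the union of the squares $[i-1,i]\times[j-1,j]$, $(i,j)\in\lambda$, and let $\Delta=\{x,y\ge0,\ x+y\le1\}$.

**Proposition 2.** *If $\lambda$ has at most $r$ corners, then for all $k\ge1$*
$$C_k^\lambda\ge\Big(\frac{2|\lambda|}{r(r+1)}\Big)^{\frac{k+1}2}C_k^{\langle r\rangle},\qquad L_\lambda\ge\kappa_r\sqrt{2|\lambda|}.\tag{3}$$
*Equality for some $k\ge2$, or for the edge, holds exactly when $\lambda$ is a dilation of $\delta_r$. Moreover, every diagram satisfies*
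$$L_\lambda\ge\exp\Big(1+\frac{\eta^2}{27}\Big)\sqrt{2|\lambda|},\qquad\eta=\operatorname{area}\big(\Delta\setminus s^{-1}\Lambda\big).\tag{4}$$

The power $2$ of $\eta$ cannot be lowered, since $\delta_r$ has $\eta\sim1/(8r)$ and $\log\kappa_r=1+O(r^{-2})$.

Our last result says that the closed forms of [8] occur only at the minimisers.

**Theorem 3.** *For a diagram $\lambda$ the following are equivalent.*

*(a) $F^\lambda$ is the law of a constant times a finite product of independent Beta variables.*

*(b) $C_{k+1}^\lambda/C_k^\lambda$ agrees with a rational function of $k$ for all large $k$.*

*(c) $d_\lambda=d_{N\delta_r}$ for some $N,r\ge1$.*

*In that case $F^\lambda$ is a rescaling of $F_{\langle r\rangle}$.*

## 5. Proofs

We use the triangular model of Cheliotis [7] and Forrester and Wang [11], which extends that of [1]. Let $\chi_n$ be the norm of a Gaussian vector with $n$ coordinates, with $\chi_0=0$. For nonnegative integers $a=(a_1,\dots,a_m)$, let $M_a$ be the lower triangular $m\times m$ matrix with independent entries, Gaussian below the diagonal and $\chi_{a_1},\dots,\chi_{a_m}$ on it. Write $x(a)$ for the eigenvalues of $M_aM_a^*$, padded with zeros, and set
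$$d_a(t)=\min(t,m)-\#\{k:m+a_k\le t\},\qquad T_a(t)=\sum_{h>t}d_a(h).$$
Two vectors or diagrams are *equivalent* if they have the same function $d$ and the same law of $x$.

### Proof of Theorem 1 and Proposition 1

We need three lemmas, which are proved afterwards.

**Lemma 1.** *Under the hypotheses on $\lambda$ in Theorem 1, $N\delta_r\preceq\lambda$. Moreover $d_\lambda=d_{N\delta_r}$ only if $\lambda=N\delta_r$.*

**Lemma 2.** *A vector is equivalent to each of its permutations, and $(0,a_1,\dots,a_m)$ is equivalent to $(a_1+1,\dots,a_m+1)$. Every diagram is equivalent to a vector with positive entries.*

**Lemma 3.** *Let $a'$ be obtained from $a$ by one of two moves:*

*(A) lower one positive entry by $1$;*

*(B) replace two entries with $a_j\ge a_k+2$ by $a_j-1$ and $a_k+1$.*

*Then the inequalities (i) and (iii) hold with $x(a),x(a')$ in place of $x(\lambda),x(N\delta_r)$. For move (B), so does (ii).*

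By Lemma 1 it suffices to prove Proposition 1. Let $a$ and $b$ be vectors with positive entries equivalent to $\lambda$ and $\mu$, and let $m$ be the length of $a$. Then $d_a(t)=t$ for $t\le m$, and
$$d_a(t)-d_a(t+1)=\#\{k:m+a_k=t+1\}\qquad(t\ge m).\tag{5}$$
In particular $d_a$ determines $a$ up to order. The same facts for $b$ give
$$d_b(t)<t\ \Longrightarrow\ d_b(t+1)\le d_b(t).\tag{6}$$

We use induction on $\sum_t(T_a(t)-T_b(t))$. If this vanishes, $a$ and $b$ are equivalent. Otherwise let $t_0$ be the first $t$ with $T_a(t)>T_b(t)$, and let $t_1$ be the first $t>t_0$ with $T_a(t)=T_b(t)$. We shall find a move that lowers $T_a$ by $1$ exactly on $[t_0,t_1)$.

The choice of $t_1$ gives $d_b(t_1)<d_a(t_1)\le t_1$ and $d_a(t_1+1)\le d_b(t_1+1)$. By (6), $d_a(t_1+1)<d_a(t_1)$. By (5), some $j$ has $m+a_j=t_1+1$. Lowering $a_j$ by $1$ lowers $d_a(t_1)$ by $1$ and changes no other value of $d_a$. If $t_0=0$, this move of type (A) is the one required.

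Suppose $t_0\ge1$. Then $d_a(t_0)<d_b(t_0)\le t_0$, so $t_0>m$. We look for $k$ with $m+a_k=t_0$.

- If $t_0\ge m+2$, then $d_b(t_0-1)=d_a(t_0-1)\le m<t_0-1$. By (6), $d_a(t_0)<d_b(t_0)\le d_a(t_0-1)$, and (5) provides $k$.
- If $t_0=m+1$, replace $a$ by the equivalent vector $(0,a_1-1,\dots,a_m-1)$ and $m$ by $m+1$. This preserves all the numbers $m+a_i$ and creates a new one equal to $t_0$.

Now $a_j-a_k=t_1+1-t_0\ge2$. Move (B) lowers $d_a(t_1)$ and raises $d_a(t_0)$ by $1$, as required.

After the move we restore positive entries by Lemma 2, and apply Lemma 3 and the induction hypothesis. If $|\lambda|=|\mu|$, then $t_0\ge1$ at every step, so only moves (B) occur. If $d_\lambda\ne d_\mu$, at least one move occurs, which gives strictness. ∎

### Proof of Lemma 1

If $N=1$, any $\lambda$ with $|\lambda|\ge|\delta_r|$ has $T_\lambda(t)\ge(|\lambda|-\binom{t+1}2)^+\ge T_{\delta_r}(t)$. Equality for all $t$ forces $\lambda=\delta_r$. No hypothesis on the corners was used.

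In general write $\delta=N\delta_r$, fix $t$, and put $c_i=\lambda_i+i-1-t$ for $1\le i\le t+1$. Row $i$ has $c_i^+$ boxes of height above $t$, and misses $c_i^-$ cells of height at most $t$. Hence
$$T_\lambda(t)\ge\sum_ic_i^+,\qquad T_\lambda(t)=|\lambda|-\binom{t+1}2+\sum_ic_i^-.\tag{7}$$
For $t\le rN$ the diagram $\delta$ misses no such cell, and the second relation gives $T_\lambda(t)\ge T_\delta(t)$. For $t\ge(r+1)N-1$ we have $T_\delta(t)=0$.

Let $t$ lie between these values. Rows of equal length have different $c_i$, and empty rows have $c_i\le0$. So each positive value is taken at most $r$ times, and each nonpositive value at most $r+1$ times.

For $\delta$, the first relation in (7) is an equality. Its $c_i$ take each of the values $1,\dots,(r+1)N-1-t$ exactly $r$ times, and each of $0,-1,\dots,rN-t$ exactly $r+1$ times. Thus both sums in (7) are as small as their numbers of terms permit. If $\lambda$ has at least as many positive $c_i$ as $\delta$, the first relation gives $T_\lambda(t)\ge T_\delta(t)$. Otherwise $\lambda$ has more nonpositive $c_i$, and the second relation gives the same conclusion.

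Suppose finally that $d_\lambda=d_\delta$. Then $\lambda$ has $r$ boxes of the maximal height $(r+1)N-1$. These are corners, so they are all the corners. Let $i_1<\dots<i_r$ be their rows, and put $i_0=0$ and $i_{r+1}=(r+1)N$. For $1\le l\le r+1$, the cell $(i_{l-1}+1,\,(r+1)N-i_l+1)$ lies outside $\lambda$. Its height must exceed $rN$, which means $i_l-i_{l-1}\le N$. These $r+1$ gaps add up to $(r+1)N$, so all equal $N$ and $\lambda=\delta$. ∎

### Proof of Lemma 2

For complex entries the symmetry can be read from the eigenvalue density in [11, Corollary 2.8]. The following argument covers both fields.

Let $B$ be the diagonal block of $M_a$ in rows and columns $k,k+1$. Given $B$, act on these two rows and these two columns by unitary matrices (orthogonal in the real case) that make $B$ diagonal and nonnegative. The Gaussian blocks to the left of $B$ and below it keep their joint law, and the zero blocks stay zero. Thus $B$ affects the law of $x(a)$ only through the eigenvalues $y_1\ge y_2$ of $BB^*$. If $g$ is the off-diagonal entry of $B$, then
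$$y_1+y_2=\chi_{a_k}^2+\chi_{a_{k+1}}^2+|g|^2,\qquad y_1y_2=\chi_{a_k}^2\chi_{a_{k+1}}^2.\tag{8}$$
This is symmetric in $a_k$ and $a_{k+1}$, and so is $d_a$.

Next, append an independent Gaussian row to a matrix $Y$ with $p$ columns. By unitary invariance, the law of the new singular values depends only on $p$ and the nonzero singular values of $Y$. If these are distributed as for $M_a$, with $a$ of length $m\le p$, we may take $Y=(M_a\ \ 0)$. Rotating the last $p-m$ columns then produces $M_{(a,\,p-m)}$, up to zero columns.

The spectra for $(0,a_1,\dots,a_m)$ and for $(a_1+1,\dots,a_m+1)$ are both obtained from the zero spectrum by this operation, with $p=1+a_1,\dots,m+a_m$ in turn. So they have the same law. The two functions $d$ agree by their definition.

For a diagram we use induction on the number of rows, starting from the empty vector. Let $\lambda^-=(\lambda_2,\lambda_3,\dots)$ be equivalent to $a$, with $m$ positive entries. Comparing ranks gives $m\le\lambda_1$. Appending the first row shows that $x(\lambda)$ has the law of $x((a,\lambda_1-m))$. Also
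$$d_\lambda(t)=d_a(t-1)+\mathbf 1_{t\le\lambda_1}=d_{(a,\,\lambda_1-m)}(t).$$
If $\lambda_1=m$, the first two assertions remove the zero entry. ∎

### Proof of Lemma 3

A convex statistic of the eigenvalues is a convex function of a positive semidefinite matrix [9]. If the statistic is increasing, this function is also monotone for the semidefinite order. It is bounded below by an affine function, so its expectation exists in $(-\infty,\infty]$.

*Move (B).* By Lemma 2 we may place the two entries last. Put
$$S=\chi_{a_j}^2+\chi_{a_k}^2,\qquad\rho=|\log(\chi_{a_j}/\chi_{a_k})|.$$
By (8), $y_1+y_2=S+|g|^2$ and $y_1y_2=S^2/(4\cosh^2\rho)$. The variables $S,\rho,g$ are independent, and the move does not change the law of $S$. Let $\theta=1/2$ in the real case and $\theta=1$ in the complex case. If $a_k=0$, then $\rho=\infty$. Otherwise $\chi_{a_j}^2/S$ is a Beta$(\theta a_j,\theta a_k)$ variable, so $\rho$ has density proportional to
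$$\frac{\cosh(\theta(a_j-a_k)\rho)}{(\cosh\rho)^{\theta(a_j+a_k)}},\qquad\rho>0.$$
The ratio of the densities before and after the move is strictly increasing. We can therefore couple the two models with the same $S$ and $g$, and with $\rho'<\rho$ almost surely. Then
$$y_1'+y_2'=y_1+y_2,\qquad y_1'<y_1,$$
so $y'$ is a convex combination of $(y_1,y_2)$ and $(y_2,y_1)$.

Let $A$ consist of the first $m-2$ columns of the matrix. It is made of a triangular block $M_0$ above a $2\times(m-2)$ Gaussian block $G$. By the proof of Lemma 2, $x(a)$ and $x(a')$ are distributed as the spectra of $W(y)$ and $W(y')$, where $A$ is independent of $(y,y')$ and
$$W(y)=AA^*+\operatorname{diag}(0,\dots,0,y_1,y_2).$$
The function $y\mapsto\mathbb E\,\Phi(W(y))$ is convex on $[0,\infty)^2$. It is symmetric because the rows of $G$ are exchangeable. This proves (ii).

For (i), condition on $M_0$. For each vector $v$, the quantity $v^*W(y)v$ is convex in the pair $(G,y)$. If $\Phi$ is increasing and convex, the set $\{(G,y):\Phi(W(y))\le u\}$ is therefore convex. Marginals of log-concave functions are log-concave [15], so
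$$\psi(y)=\mathbb P\big(\Phi(W(y))\le u\mid M_0\big)$$
is log-concave. It is also symmetric, and hence $\psi(y')\ge\psi(y)$. This last step is a classical device of majorisation theory [13]. Averaging gives (i).

For (iii), take $\Phi=x_1$. The average of $\psi(y)$ over $M_0$ vanishes if $y_1>u$. It is positive if $y_1<u$, because $A$ is arbitrarily small with positive probability. The trace $S+|g|^2$ has a positive density on $(0,\infty)$ and is independent of $(y_1,y_1')/(S+|g|^2)$. So $y_1'<u<y_1$ with positive probability, and the inequality is strict.

*Move (A).* Place the entry last. Then $M_aM_a^*=AA^*+\operatorname{diag}(0,\dots,0,\chi_{a_m}^2)$, where $A$ now consists of the first $m-1$ columns. The coupling $\chi_{a_m}^2=\chi_{a_m-1}^2+|g|^2$ gives (i). The event $\chi_{a_m-1}^2<u<\chi_{a_m}^2$ has positive probability, which gives (iii) as before. ∎

### Proof of Theorem 2

**Lemma 4.** *Let $f(x)=\min(x,u)$ with $u>0$, and let $\mathbb E_G$ denote expectation for complex Gaussian entries. For any fixed entry law, $\langle f\rangle_\lambda-\mathbb E_G\langle f\rangle_\lambda\to0$ in probability as $|\lambda|\to\infty$.*

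Assume the lemma, and first take $\varphi_u(x)=(x-u)^+$. Let $\delta$ be the largest diagram $N\delta_r$ (or $\delta_N$ if $r=\infty$) with $|\delta|\le|\lambda|$. Then $|\delta|/|\lambda|\to1$. Theorem 1(i), Section 3.1 and Fatou's lemma give
$$\liminf\mathbb E_G\langle\varphi_u\rangle_\lambda\ge\liminf\frac1s\,\mathbb E_G\sum_i\varphi_u\Big(\frac{x_i(\delta)}s\Big)\ge I_r(\varphi_u).$$
We have $\varphi_u(x)=x-f(x)$. The statistic $\langle x\rangle_\lambda=\sum|X_{ij}|^2/(2|\lambda|)$ has mean $1/2=I_r(x)$ and tends to it in probability. So Lemma 4 gives the first bound in (2) for $\varphi_u$. The second bound follows because $I_r(\varphi_u)>0$ for $u<\kappa_r$.

For general $\varphi$, take a maximum $\ell$ of finitely many supporting lines with $\ell\ge\varphi-\varepsilon/3$ on $[0,3]$. The function $\tilde\varphi=\ell-\ell(0)$ is a linear function plus a nonnegative combination of functions $\varphi_u$, so the bound holds for it. By (1), $\langle\varphi\rangle_\lambda\ge\langle\tilde\varphi\rangle_\lambda-\varepsilon/3$. Since $I_r$ is a measure on $[0,3]$ of mass at most $1$, also $I_r(\tilde\varphi)\ge I_r(\varphi)-\varepsilon/3$. This proves (2).

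For attainment, a complex Gaussian $X_{N\delta_r}/\sqrt N$ is a linear combination, with fixed matrix coefficients, of independent normalised GUE matrices. By [12], the norm of such a combination converges almost surely to that of its free semicircular limit. Hence $x_1(N\delta_r)/N\to L(r)$. By Theorem 1, $x_1(\delta_N)$ is stochastically dominated by $x_1(n\delta_r)$ whenever $|n\delta_r|\ge|\delta_N|$. Taking the least such $n$, and letting $r\to\infty$ after $N$, we get $x_1(\delta_N)/N\to e$ in probability. In both cases the rescaled spectrum stays in $[0,3]$ with probability tending to $1$, and Section 3.1 gives the limit of $\langle\varphi\rangle$. ∎

*Proof of Lemma 4.* We make two reductions, keeping the normalisation $s$ fixed. The matrix inequalities used are standard [2, Appendix A].

Fix $K\ge1$, put $n=\lfloor Ks\rfloor$, and delete the boxes outside $[1,n]^2$. Those with $i>n$ lie in at most $|\lambda|/(n+1)\le s/(2K)$ columns, and likewise for $j>n$ with rows. The deleted part has rank at most $s/K$. By interlacing of singular values, $\langle f\rangle$ changes by at most $u/K$.

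Next replace the entries by truncated, centred and standardised entries $\hat X_{ij}$ with $\mathbb E|X_{ij}-\hat X_{ij}|^2\le K^{-2}$. The map $\sigma\mapsto f(\sigma^2)$ is $2\sqrt u$-Lipschitz. By (1) and the Hoffman–Wielandt inequality for singular values, $\langle f\rangle$ changes by at most $2\sqrt u\,\|X-\hat X\|_{\rm HS}/s$. This has mean at most $\sqrt{2u}/K$.

We are left with bounded entries on a diagram $\mu\subset[1,n]^2$. Expand $n^{-1}\operatorname{Tr}(\hat X\hat X^*/n)^k$ over closed walks, as in [8]. A walk with nonzero expectation either visits at most $k$ vertices, or traverses each edge of a tree twice and contributes $1$. So the mean is $n^{-k-1}C_k^\mu+O(1/n)$. A pair of walks with nonzero covariance shares an edge and uses no edge only once, so it visits at most $2k+1$ vertices. The variance is therefore $O(1/n)$. The implied constants do not depend on $\mu$.

The main terms are at most $4^k$ and do not involve the entry law. Along any subsequence on which they all converge, the spectral distributions for the two truncated entry laws have the same deterministic weak limit in probability. So the difference of their statistics $\langle f\rangle$ tends to $0$ in probability, and each concentrates. Since $0\le\langle f\rangle\le u$, letting $K\to\infty$ finishes the proof. ∎

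### Proof of Proposition 2

A scalar equation for the generating function of $C_k^\lambda$ is obtained in [6, Section 5]. We include a short derivation of the form that we need.

Let the corners of $\lambda$ be $(i_l,j_l)$, $1\le l\le n$, with $i_1<\dots<i_n$, and put $i_0=j_{n+1}=0$. Define
$$P(w)=w-\sum_{k\ge1}C_k^\lambda w^{-k},\qquad R(p)=\frac{\prod_{l=1}^{n+1}(p-i_{l-1}-j_l)}{\prod_{l=1}^{n}(p-i_l-j_l)}.$$
The number $H=\max_l(i_l+j_l)$ is a pole of $R$, since it exceeds every zero of the numerator.

**Lemma 5.** *We have $R(P(w))=w$ for large $|w|$, and*
$$R(p)=p\exp\iint_\Lambda\frac{dx\,dy}{(p-x-y)^2},\qquad p>H.\tag{9}$$

*Proof.* Put $z=1/w$. Let $u_i(z)$ and $v_j(z)$ count, by edges, the labelled plane trees whose root is row $i$ or column $j$. Set $U(x)=1-z\sum_{i\le x}u_i$ and $V(y)=1-z\sum_{j\le y}v_j$. Splitting a tree at its root gives $u_i=1/V(\lambda_i)$ and $v_j=1/U(\lambda'_j)$.

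Follow the boundary of $\Lambda$ from $(0,j_1)$ to $(i_n,0)$. A step $(i-1,\lambda_i)\to(i,\lambda_i)$ lowers $U(x)V(y)$ by $z$, and a step $(\lambda'_j,j)\to(\lambda'_j,j-1)$ raises it by $z$. So $U(x)V(y)+z(x+y)$ is constant along the path. At the endpoint it equals $zP$. Therefore
$$zR(P)=\frac{\prod_{l=1}^{n+1}U(i_{l-1})V(j_l)}{\prod_{l=1}^nU(i_l)V(j_l)}=U(0)V(0)=1.$$
Formula (9) follows by integrating over each rectangle $[i_{l-1},i_l]\times[0,j_l]$. ∎

Put $h_j=\iint_\Lambda(x+y)^j\,dx\,dy$. Lagrange inversion and (9) give
$$C_k^\lambda=\frac1k[p^{-1}]R(p)^k=\frac1k[z^{k+1}]\exp\Big(k\sum_{j\ge0}(j+1)h_jz^{j+2}\Big).\tag{10}$$
This is a polynomial in the $h_j$ with nonnegative coefficients, and it contains the term $kh_{k-1}$.

Let $c=s/s_r$, and let $\Sigma$ be the region of $\delta_r$ scaled by $c$. It has the same area as $\Lambda$. Apply Lemma 1 to $N\lambda$ and $\lfloor Nc\rfloor\delta_r$, and let $N\to\infty$. This shows that $x+y$ is stochastically at least as large on $\Lambda$ as on $\Sigma$.

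Hence each $h_j$ is at least its value for $\Sigma$. For $\Sigma$ the right side of (10) equals $c^{k+1}C_k^{\langle r\rangle}$ by scaling, which proves the first bound in (3). Likewise, for $p>H$,
$$R(p)\ge\frac{(p-rc)^{r+1}}{(p-(r+1)c)^r}\ge cL(r)=\kappa_rs,\tag{11}$$
the middle term being smallest at $p=(2r+1)c$.

The identity $R(P(w))=w$ persists for real $w>L_\lambda$, where the series $P$ converges. There $P(w)$ never meets the pole $H$, and $P(w)\to\infty$ as $w\to\infty$, so $P(w)>H$. Consequently
$$L_\lambda\ge\min_{p>H}R(p).\tag{12}$$
The minimum is attained because $R\to\infty$ at both ends. With (11), this proves the second bound in (3).

If the two distributions of $x+y$ differ, the inequalities for $h_j$, $j\ge1$, and the first inequality in (11) are strict. If they agree, that inequality is an identity of rational functions. As $n\le r$, no factor of $R$ can then cancel. All $i_l+j_l$ equal $(r+1)c$ and all $i_{l-1}+j_l$ equal $rc$. So every step of the boundary has length $c$, and $\lambda=c\delta_r$. Conversely, dilations of $\delta_r$ give equality by scaling.

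For (4), put $\Lambda_0=s^{-1}\Lambda$ and $f(h)=(p-h)^{-2}$, where $p>H/s\ge1$. The regions $\Lambda_0$ and $\Delta$ have equal areas, and $f'\ge2p^{-3}$. Writing $h=x+y$,
$$\iint_{\Lambda_0}f-\iint_\Delta f\ge\iint_{\Delta\setminus\Lambda_0}(f(1)-f(h))\ge\frac2{p^3}\iint_{\Delta\setminus\Lambda_0}(1-h)\ge\frac{\eta^2}{p^3}.$$
The last step holds because $\Delta\cap\{1-h<t\}$ has area at most $t$. Also
$$\log p+\iint_\Delta f=\log(p-1)+\frac1{p-1}\ge1.$$
By (9), $\log(R(sp)/s)\ge1+\eta^2/27$ for $p\le3$. For $p>3$ it exceeds $\log3>1+\eta^2/27$, since $\eta\le1/2$. Now apply (12). ∎

### Proof of Theorem 3

A box of height $t$ contributes the tent function $(1-|h-t|)^+$ to the density of $h=x+y$ on $\Lambda$. By (9), $d_\lambda$ and $R$ therefore determine each other. They also determine $q$ and, by (10), the moments of $F^\lambda$. So (c) implies that $F^\lambda$ is a rescaling of $F_{\langle r\rangle}$, and (a) follows from [8]. Consecutive moments of a Beta$(\alpha,\beta)$ variable have ratio $(\alpha+k)/(\alpha+\beta+k)$, so (a) implies (b).

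Assume (b). We show that $R$ has at most one critical point, counted with multiplicity, away from its zeros and poles.

*The differential equation.* Write $P=\sum_{k\in\mathbb Z}c_kz^k$ with $z=1/w$. There are nonzero polynomials with $Q_0(k)c_k=Q_1(k-1)c_{k-1}$ for large $k$. Multiplying by a common factor that vanishes at the finitely many exceptional $k$, we may assume this for all $k\in\mathbb Z$. Since $c_k/c_{k-1}\to L_\lambda\in(0,\infty)$, the two polynomials have the same degree $m\ge1$. Thus
$$\big[Q_0(z\partial_z)-zQ_1(z\partial_z)\big]P=0.\tag{13}$$
The coefficient of $\partial_z^m$ is a nonzero multiple of $z^m(1-L_\lambda z)$. Every branch of $R^{-1}(1/z)$ is an analytic continuation of $P$, so it solves (13). Solutions are holomorphic at ordinary points. Hence $R$ has no critical values other than $0$, $\infty$ and $L_\lambda$.

*The branches are linearly independent.* Since $\infty$ is a simple pole of $R$, exactly one branch is unbounded as $w\to\infty$. That branch is not a linear combination of the others. The monodromy is transitive, so the same is true of every branch.

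*The monodromy at $z_0=1/L_\lambda$.* A small loop around $z_0$ acts on the span of the branches by a permutation matrix. Its cycle lengths are the local degrees of $R$ above $L_\lambda$. So the eigenspaces with eigenvalue different from $1$ have total dimension equal to the number of critical points above $L_\lambda$, counted with multiplicity.

That dimension is at most $1$, by the classical reflection property of hypergeometric equations [4], which we now check. An eigenvector of this kind has the form $(z-z_0)^\nu g(z)$, with $\nu\notin\mathbb Z$, $g$ holomorphic and $g(z_0)\ne0$. The leading coefficient of (13) has a simple zero at $z_0$, so the indicial polynomial is $\nu(\nu-1)\cdots(\nu-m+2)$ times one linear factor. It has at most one non-integer root. Two independent eigenvectors would both have this exponent, and a combination of them would have a larger non-integer exponent. This is impossible.

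*Conclusion.* If $R$ has $n'$ distinct finite zeros and poles, then $R'/R$ has $n'$ simple poles whose residues add up to $1$. It therefore has exactly $n'-1$ finite zeros, and these are the critical points just counted. Hence $n'\le2$, and
$$R(p)=\frac{(p-\alpha)^{r+1}}{(p-H)^r}$$
for some $r\ge1$ and some integer $\alpha<H$. By (9), $\log(R(p)/p)=O(p^{-2})$, so $(r+1)\alpha=rH$. With $N=H-\alpha$, this gives $\alpha=rN$ and $H=(r+1)N$. Thus $R$ is the rational function of $N\delta_r$, and $d_\lambda=d_{N\delta_r}$. ∎

## 6. Outlook

We end with three questions that the proofs leave open.

1. Let $\mu\preceq\lambda$ have the same size. Can the two Gaussian matrices be coupled so that $x(\lambda)$ majorises $x(\mu)$ almost surely? This would explain both (i) and (ii).
2. For which non-Gaussian entries does Theorem 1 hold exactly? Remark 2 excludes random signs.
3. Theorem 3 uses the finiteness of the number of corners. Which products of Beta variables arise from curved limit shapes?
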